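\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{prob}{Problem}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\U}{\mathcal{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ve}{\varepsilon}
\newcommand{\interior}{\operatorname{int}}
\allowdisplaybreaks

\begin{document}
\title{Permanent trade-offs between coordination and path-following errors for vehicles without roll actuation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper establishes limits of cooperative path following for the 3D nonholonomic vehicles studied by Alessandretti and Aguiar, with zero roll rate, box-constrained inputs, and a controlled point on the longitudinal axis. The lower bounds hold even for centralized controllers that know the paths in advance. For closed paths of bounded curvature, we find the exact actuator limits that guarantee solvability. We then study a formation with generic radii that turns at a prescribed mean rate, above its pitch-rate limit, and climbs at a small rate $\beta$. The level turn is assumed strictly feasible. If an explicit integral exceeds one, as it does for all large formations, and the path parameters advance at rates bounded away from zero, then either a path error of order $\beta$ or a disagreement of order $\beta^{-2}$ persists. If the formation may reverse at bounded rate, the least path error under exact coordination is $e^{-\Theta(1/\beta)}$. If the rates must converge to their desired value, it is asymptotic to $\beta$ divided by an isoperimetric constant of the input set.
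\end{abstract}

\section{Introduction}
Teams of aerial or underwater vehicles are often required to hold a formation while each member travels along its own curve. In the cooperative path-following (CPF) problem, each curve carries a parameter. The vehicles must approach the points selected by these parameters, the parameters must agree, and their rates must approach a desired value.

A standard solution treats path following and coordination separately \cite{ghab}. Alessandretti and Aguiar \cite{AA} combine them in a model predictive control (MPC) scheme, in which a vehicle can give up some coordination to reduce its path error. For 3D vehicles without roll actuation, their design asks the input set to contain an explicit box. The exchange between the two errors is then confined to a transient. Convergence of distributed MPC for path coordination is also studied in \cite{pog}.

In this paper, we ask how far that box can be reduced, and what any controller can achieve with a smaller one. The first question has an exact answer, which shows that the box of \cite{AA} is optimal, up to its design margins, when the curvature is unrestricted. For the second, we construct formations in which the trade-off between the two errors never disappears. In one example, any two of three vehicles can keep formation with no error at the desired mean rate, while all three cannot. We find the order of the least error under three classes of timing laws, and the exact constant for the class used in \cite{AA}.

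Aguiar, Hespanha, and Kokotovi\'c \cite{AHK} showed that freedom of timing removes the tracking limitation caused by unstable zero dynamics. The limitation found here comes instead from the roll angle. The body frame is a rotation-minimizing frame \cite{bishop}, so torsion rotates the direction of a turn relative to the actuators. Kumar et al.\ \cite{kumar} use this frame, with separate pitch and yaw bounds, for point-to-point planning. With an offset output, the heading obeys the bicycle equation. Its two distinguished riding directions and its relation to enclosed area and geometric phase are described by Bor et al.\ \cite{BLPT}. Our Lemmas~\ref{lem:head} and~\ref{lem:roll} are estimates of this kind that hold uniformly over all inputs with small tracking error.

The use of fast loops to move in an unactuated direction is classical \cite{liu}. The asymptotic length needed to approximate a given nonadmissible curve is studied in \cite{GZ,jean}, the closest precedents for Theorem~\ref{th:floor}. Here the attitude is not prescribed, and the obstruction is created by the input bounds and the shared timing. To our knowledge, no earlier work gives the resulting lower bounds for a formation.

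Section~\ref{sec:prob} introduces the model and the climbing formation. Section~\ref{sec:main} states the results, Section~\ref{sec:ex} evaluates them for three vehicles, and Section~\ref{sec:con} concludes. The proofs are collected in the appendices.

{\bf Notation and definitions:} We identify $\R^3$ with $\R\times\mathbb{C}$ and write $x=(x_1,x_\perp)$, where $x_\perp=x_2+\imath x_3$. For complex numbers, $w\wedge\zeta:=\operatorname{Im}(\bar w\zeta)$. The standard basis is $e_1,e_2,e_3$, and $\Omega(\omega)x:=\omega\times x$. The rotation by $\psi$ about $e_1$ is $Q(\psi)x:=(x_1,e^{\imath\psi}x_\perp)$. The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_\U$ is the norm with unit ball $\U$.

\section{Motivating Example and Problem Statement}\label{sec:prob}
\subsection{Vehicle model}
As in \cite[Sec.~II-A]{AA}, a vehicle with position $p$, attitude $R\in SO(3)$, and heading $h:=Re_1$ satisfies $\dot p=vh$ and $\dot R=R\,\Omega((0,\omega_2,\omega_3))$. The controlled point is $c=p+\ell h$ with $\ell\ne0$, as in the simulations of \cite{AA}. Each of $|v|$, $|\omega_2|$, and $|\omega_3|$ has its own positive bound.

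A half-turn of the body frame about $e_3$ changes the sign of $\ell$. We can therefore choose units in which $\ell=1$ and the desired rate of the path parameters is $v_d=1$. With $u:=(v,\omega_3,-\omega_2)$, the model becomes
\begin{gather}
\dot c=Ru,\qquad \dot R=\Omega(h\times\dot c)R,\label{eq:model}\\
u\in\U:=[-V,V]\times[-b,b]\times[-a,a].\nonumber
\end{gather}
A quarter-turn about $e_1$ exchanges pitch and yaw, so we assume $a\le b$. For a path $c_d$ with parameter $\gamma$, the output is $y=R^\top(c-c_d(\gamma))$. We put $X:=dc_d/d\gamma$.

By \eqref{eq:model}, a curve $c(\cdot)$ and an initial attitude determine $R$ and $u$. We call the attitude $\tilde R(\gamma)$ generated by $c_d$ an \emph{exact solution}, and put $\tilde u:=\tilde R^\top X$. It can be traversed in either direction, with $y=0$ and $u=\dot\gamma\tilde u$, as long as this input lies in $\U$. For constant $\psi$, the attitude $\tilde RQ(\psi)$ is again an exact solution.

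\subsection{Climbing turn example}
Consider the helix
\begin{equation}
c_d(\gamma)=(\rho\cos\gamma,\rho\sin\gamma,\beta\gamma),\qquad \rho>1,\label{eq:helix}
\end{equation}
and let $\nu:=\sqrt{\rho^2-1}$. For small $\beta\ge0$, the equations
\[
v^2+k^2=\rho^2+\beta^2,\qquad \sigma^2+k^2=1,\qquad \sigma v=\beta
\]
have two solutions with $k=1+O(\beta^2)$, $|v_\pm|\ge\nu$, and
\begin{equation}
v_\pm=\pm\nu+O(\beta^2),\qquad \sigma_\pm=\pm\beta/\nu+O(\beta^3).\label{eq:asym}
\end{equation}
These equations say that some rotation $F_\pm(\gamma)$ maps $(\sigma_\pm,0,k)$ to $e_3$ and $(v_\pm,k,0)$ to $X(\gamma)$. It turns about $e_3$ at unit rate, so its body angular velocity is $(\sigma_\pm,0,k)$. Removing the roll component gives two exact solutions and their inputs,
\begin{equation}
R_\pm:=F_\pm Q(-\sigma_\pm\gamma),\qquad u_\pm=(v_\pm,ke^{\imath\sigma_\pm\gamma}),\label{eq:nom}
\end{equation}
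with headings $h_\pm$.

For $\beta=0$ the input is constant, and a suitable initial roll shares the turn between the actuators once and for all. For $\beta>0$ the input rotates, and the whole turn periodically falls on the weaker actuator.

\subsection{Problem definition}
Consider $n$ such vehicles, labeled by a superscript $[i]$, on a strongly connected graph with edge set $\mathcal E$. The disagreement is $\phi:=\sum_{(i,j)\in\mathcal E}(\gamma^{[i]}-\gamma^{[j]})^2$. A \emph{motion} consists of solutions of \eqref{eq:model} with measurable inputs in $\U$, together with locally Lipschitz parameters $\gamma^{[i]}$. Its steady-state errors are
\[
y_\infty:=\limsup_{t\to\infty}\max_i\|y^{[i]}(t)\|,\qquad
\phi_\infty:=\limsup_{t\to\infty}\phi(t).
\]

\begin{prob}[CPF, as in \cite{AA}]\label{pr}
Find a motion with $y_\infty=\phi_\infty=0$ and $\dot\gamma^{[i]}\to1$ for all $i$.\hfill$\square$
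\end{prob}

We impose no output constraints. The system \eqref{eq:model} is driftless and controllable (see the proof of Lemma~\ref{lem:reset}), so the vehicles can reach any configuration and wait there. Initial conditions therefore play no role.

We also consider two relaxations of the rate requirement. Fix any $N>\max\{1/a,\sqrt{a^2+b^2}\}$.

\begin{defn}[Timing laws]
A motion with $\gamma^{[i]}(t)/t\to1$ for all $i$ has \emph{forward timing} if eventually $1/N\le\dot\gamma^{[i]}\le N$ for all $i$. It has \emph{two-way timing} if eventually $|\dot\gamma^{[i]}|\le N$ for all $i$.\hfill$\square$
\end{defn}

\section{Performance Limits}\label{sec:main}
The first two results concern vehicles that travel abreast in a climbing turn.

\begin{assum}\label{as:1}
Vehicle $i$ is assigned the helix \eqref{eq:helix} with radius $\rho_i>1$, and $\beta$ is common to all vehicles. Moreover, $a<1<\sqrt{a^2+b^2}$ and $\nu_i:=\sqrt{\rho_i^2-1}<V$.\hfill$\square$
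\end{assum}

\begin{assum}\label{as:2}
The numbers $1/\nu_1,\dots,1/\nu_n$ are linearly independent over the rationals.\hfill$\square$
\end{assum}

Assumption~\ref{as:1} makes the level turn strictly feasible, but too fast for the weaker actuator alone. Assumption~\ref{as:2} holds for almost all radii. Define
\begin{align}
G_i(\theta)&:=\|(\nu_i,e^{\imath\theta})\|_\U
=\max\Big\{\frac{\nu_i}{V},\frac{|\cos\theta|}{b},\frac{|\sin\theta|}{a}\Big\},\nonumber\\
m&:=\frac1{(2\pi)^n}\int_{[0,2\pi]^n}\max_iG_i(\theta_i)\,d\theta.\label{eq:m}
\end{align}
For $\beta=0$, $G_i(\theta)$ is the least time per unit of $\gamma$ along an exact solution whose input has phase $\theta$ and forward component $\pm\nu_i$. Thus $m$ is the mean pace of the slowest vehicle when the phases are independent.

\begin{thm}[Permanent trade-off]\label{th:main}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold. There are $\delta,C>0$, independent of $\beta$, such that the following hold for all sufficiently small $\beta>0$.
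\begin{enumerate}
\item If $m<1$, some motion with forward timing has $y_\infty=\phi_\infty=0$.
\item If $m>1$, every motion with forward timing satisfies
\[
y_\infty\ge\delta\beta\quad\text{or}\quad\phi_\infty\ge\delta\beta^{-2}.
\]
Some such motion has $y_\infty\le C\beta$ and $\phi_\infty=0$.
\item If $m>1$, every motion with two-way timing satisfies
\[
y_\infty\ge e^{-C/\beta}\quad\text{or}\quad\phi_\infty\ge\delta\beta^{-2}.
\]
Some such motion has $y_\infty\le e^{-\delta/\beta}$ and $\phi_\infty=0$.
\item If each $G_i$ has mean less than $1$, some motion with forward timing has $y_\infty=0$ and $\phi_\infty\le C\beta^{-2}$.
\end{enumerate}
\end{thm}

Since $G_i(\theta)\ge|\sin\theta|/a$ and $a<1$, we have $m>1$ as soon as $n$ exceeds a number that depends only on $a$. The improvement from item~2 to item~3 comes from a maneuver in which the formation backs up, the vehicles swing around, and each returns with a roll angle of its choice.

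Next we return to the requirement $\dot\gamma^{[i]}\to1$, which \cite{AA} enforces through a shrinking bound on the deviation from a consensus law. For $q\in\interior\U$, let
\begin{equation}
A(q):=\sup\frac1{2P}\int_0^P\det[q,Y,\dot Y]\,dt.\label{eq:A}
\end{equation}
The supremum is over all $P>0$ and all $P$-periodic Lipschitz curves with $\|Y\|\le1$ and $q+\dot Y\in\U$. It measures how fast the spare actuation can sweep area around the path. Let $A_i$ be the supremum of $A(q)$ over the points $q=(\nu_i,e^{\imath\theta})$ in $\interior\U$.

\begin{thm}[Exact error floor]\label{th:floor}
Let Assumption~\ref{as:1} hold, and let $E(\beta)$ be the infimum of $y_\infty$ over all motions with $\dot\gamma^{[i]}\to1$ for all $i$. Then
\[
\lim_{\beta\downarrow0}\frac{E(\beta)}{\beta}=\frac1{\min_iA_i}.
\]
The limit is the same if $\gamma^{[i]}(t)=t$ is imposed. Moreover, $0<A_i\le\rho_ia(1+b)$ and $A_i\ge\frac12\rho_i\min\{a,b-1,V-\nu_i\}$.
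\end{thm}

The design in \cite{AA} is stated for bounded paths. The same obstruction determines the actuation needed in that setting.

\begin{thm}[Exact actuator threshold]\label{th:thr}
Let $\kappa>0$. Problem~\ref{pr} is solvable for every choice of closed $C^2$ paths, parametrized by arc length and with curvature at most $\kappa$, if and only if
\begin{equation}
V\ge1\quad\text{and}\quad a\ge\min\{\kappa,1\}.\label{eq:thr}
\end{equation}
Under \eqref{eq:thr}, neighbors need to exchange only sampled values of their path parameters.
\end{thm}

In physical units, \eqref{eq:thr} asks for a speed limit of at least $v_d$, and for both angular limits to be at least $v_d\min\{\kappa,1/|\ell|\}$. With gain $KI_3$ and terminal radius $r_\eta$, the design in \cite[Sec.~IV-A]{AA} requires $V,a,b\ge1+r_\eta+K$. For $\kappa\ge1$, no controller can save more than the margin $r_\eta+K$. For $\kappa<1$, the angular limits can be lowered to $\kappa$ and no further, however large the other limits are.

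\begin{rem}
The lower bounds concern trajectories, so they hold for every cost, horizon, and communication protocol. The motions that attain the upper bounds are planned directly, and we do not claim that the MPC law of \cite{AA} generates them. The zero roll rate is essential: a roll rate $\sigma_+$ would allow the attitude $F_+Q(\psi)$, whose input is constant.
\end{rem}

\section{A Formation of Three Vehicles}\label{sec:ex}
Take $a=0.85$, $b=4$, $V=9$, and radii $\sqrt3$, $2$, $\sqrt6$. Then $(\nu_1,\nu_2,\nu_3)=(\sqrt2,\sqrt3,\sqrt5)$, both assumptions hold, and
\[
|\sin\theta|/a\le G_i(\theta)\le\max\{|\sin\theta|/a,1/4\}.
\]
For $n$ independent uniform phases, the mean of $\max_i|\sin\theta_i|$ is $n(2/\pi)^n\int_0^{\pi/2}\theta^{n-1}\sin\theta\,d\theta$. Any two of the vehicles therefore have
\[
m\le\frac{8}{\pi^2a}+\frac14\Big(\frac2\pi\arcsin\frac a4\Big)^2<0.96,
\]
whereas all three have $m\ge24(\pi-2)/(\pi^3a)>1.03$.

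For small $\beta$ and forward timing, each pair can thus climb at the desired mean rate with no error. The three vehicles can stay exactly coordinated, with least path error $\Theta(\beta)$. They can also stay exactly on their paths, with least disagreement $\Theta(\beta^{-2})$. Allowing a disagreement $o(\beta^{-2})$ does not improve the order of the path error. In particular, the coordination cost of exact path following diverges as $\beta\downarrow0$, although it is zero at $\beta=0$.

\section{Conclusions}\label{sec:con}
For the vehicles of \cite{AA} with an axial offset, we found the exact box constraints under which CPF is solvable on all closed paths of bounded curvature. With weaker actuators, a slowly climbing formation can face a permanent choice between path error and disagreement, and the size of the error depends strongly on the timing laws allowed. The critical case $m=1$ and the leading constants in Theorem~\ref{th:main} remain open.

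\appendices
\section{Proof of Theorem \ref{th:main}}
We first average the pace and construct the motions with zero path error. We then show that small errors force the formation to move at the pace of its slowest member, and finally construct the reversing motion. The three lemmas used are proved at the end of this appendix.

{\bf Roll and phase.} Let $(R_0,h_0,u_0,\sigma_0)$ denote either solution in \eqref{eq:nom}, and write $u_0=(v_0,w_0)$. If $h\ne-h_0$, there is a unique factorization
\begin{equation}
R=R_0\,S\,Q(\psi),\label{eq:fac}
\end{equation}
where $S$ is the shortest rotation from $e_1$ to $s:=R_0^\top h$. We call $\psi$ the \emph{roll} and $\theta:=\sigma_0\gamma-\psi$ the \emph{phase}. Along trajectories we use continuous real lifts of these angles.

{\bf Averaging.} By Assumption~\ref{as:2} and the Kronecker--Weyl theorem, each linear flow on the $n$-torus with frequencies $\pm1/\nu_i$ equidistributes uniformly in its starting point. Hence, for every $\ve>0$, there is $L_0>0$ such that
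\begin{equation}
\Big|\int_0^L\max_iG_i(\theta_i\pm x/\nu_i)\,dx-mL\Big|\le\ve L+L_0\label{eq:KW}
\end{equation}
for all $L\ge0$, all $\theta_i$, and all choices of the $n$ signs.

{\bf Items 1 and 4.} For $\mu\in[0,1]$, let
\[
H_\mu(\gamma):=\max\{\mu,\max_i\|u_+^{[i]}(\gamma)\|_\U\}.
\]
This function is almost periodic, so it has a mean, and the mean is continuous in $\mu$. The mean of $H_1$ is at least $1$. Applying \eqref{eq:asym} and \eqref{eq:KW} on intervals of length $L/\beta$, with $L$ large, shows that the mean of $H_0$ tends to $m$ as $\beta\downarrow0$.

If $m<1$, we can therefore choose $\mu$ so that the mean is $1$. Let all vehicles follow $R_+^{[i]}$ with the common timing $\dot\gamma=1/H_\mu(\gamma)$. The inputs lie in $\U$, and $\gamma/t\to1$. The timing is forward because $(a^2+b^2)^{-1/2}\le G_i\le1/a$. This proves item~1.

For item~4, apply this construction to each vehicle alone. Then $t-\gamma^{[i]}$ is a periodic function of $\gamma^{[i]}$, with bounded derivative and period $O(1/\beta)$. It follows that $\phi=O(\beta^{-2})$.

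{\bf Phase profiles.} Suppose $m>1$. Put $\ve:=(m-1)/6$ and $L:=(n+1)L_0/\ve$. A \emph{profile} for vehicle $i$ is a possibly discontinuous function $\Theta_i$ on $[0,L]$ made of at most two affine pieces with slopes $\pm1/\nu_i$.

The breakpoints of $n$ profiles cut $[0,L]$ into at most $n+1$ intervals. Hence \eqref{eq:KW} gives $\int_0^L\max_iG_i(\Theta_i)\ge(m-2\ve)L$. The total variations of the functions $G_i(\Theta_i)$ are bounded independently of the profiles. On an interval $I$, exchanging the maximum and the integral loses at most $|I|$ times the sum of their variations on $I$. There is thus a partition of $[0,L]$ into equal intervals $I_1,\dots,I_J$ such that all profiles satisfy
\begin{equation}
\sum_{j=1}^J\max_i\int_{I_j}G_i(\Theta_i)\ge(m-3\ve)L.\label{eq:part}
\end{equation}
The numbers $\ve,L,J$ are now fixed. Constants in $O(\cdot)$ may depend on them, but not on $\delta\le1$, $C$, $\beta$, or the motion.

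{\bf Crossing times.} Consider a motion that violates the lower bound in item~2 or item~3. Let $t(\Gamma)$ be the first time at which $\gamma^{[1]}$ reaches $\Gamma$. Since $t(\Gamma)/\Gamma\to1$, there are arbitrarily large $\Gamma$ for which
\begin{equation}
W:=[t(\Gamma),t(\Gamma+L/\beta)],\qquad |W|\le(1+\ve)L/\beta.\label{eq:W}
\end{equation}

We claim that, for $\delta$ small, $C$ large, $\beta$ small, and then $\Gamma$ large, each vehicle has a profile with the following property. For all but $O(\beta^{-1/2})$ integers $l\in[0,L/\beta]$, any times $t'<t''$ in $W$ with $\gamma^{[i]}(t')=\Gamma+l$ and $\gamma^{[i]}(t'')=\Gamma+l+1$ satisfy
\begin{equation}
t''-t'\ge\Big\|\int_{t'}^{t''}u^{[i]}dt\Big\|_\U\ge G_i(\Theta_i(\beta l))-\ve.\label{eq:cross}
\end{equation}
The first inequality is the input constraint. We prove the second, omitting the index $i$.

\underline{Forward timing}: Eventually $\|y\|\le r:=\delta\beta$. Use $\gamma$ as the time variable. The input becomes $u/\dot\gamma\in N\U$, and the integral in \eqref{eq:cross} is unchanged. By Lemma~\ref{lem:head} and \eqref{eq:u}, for one choice of sign the integral equals $(\pm\nu,e^{\imath\theta(\Gamma+l)})+O(\beta)$, and
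\[
d\theta/d\gamma=\pm\beta/\nu+O(\delta\beta+\beta^3).
\]
The profile $\Theta(x):=\theta(\Gamma)\pm x/\nu$ then satisfies $\Theta(\beta l)=\theta(\Gamma+l)+O(\delta+\beta^2)$, which proves the claim.

\underline{Two-way timing}: Eventually $d:=c-c_d(\gamma)$ satisfies $\|d\|\le r:=e^{-C/\beta}$. Let $\tilde R$ be the exact solution that agrees with $R$ at the start of $W$. Write the attitude equation as $\dot R=B(R)\dot c$, with $B$ smooth. Then $R(t)$ and $\tilde R(\gamma(t))$ satisfy the same equation, driven by the bounded signal $X\dot\gamma$, except for the term $B(R)\dot d$.

Since $\dot R$ is bounded, integration by parts bounds the integral of this term over any subinterval of $W$ by $O(r/\beta)$. Gronwall's inequality gives $\|R-\tilde R(\gamma)\|\le re^{O(1/\beta)}$ on $W$. Now $u=R^\top X\dot\gamma+R^\top\dot d$. For $C$ large, a second integration by parts yields
\[
\int_{t'}^{t''}u\,dt=\int_{\Gamma+l}^{\Gamma+l+1}\tilde u\,d\gamma+o(1),
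\]
uniformly as $\beta\downarrow0$. Take $\gamma_*$ and $\theta_\pm$ from Lemma~\ref{lem:head}.3, and define
\[
\Theta(x):=\theta_\pm+\sigma_\pm\Gamma\pm x/\nu
\]
according to the sign of $\Gamma+x/\beta-\gamma_*$. The last integral is $(\pm\nu,e^{\imath\Theta(\beta l)})+o(1)$ unless $|\Gamma+l-\gamma_*|\le\beta^{-1/2}$. This proves the claim.

{\bf Lower bounds in items 2 and 3.} Since $\phi_\infty<\delta\beta^{-2}$ and the graph is connected, $|\gamma^{[i]}-\gamma^{[1]}|\le\sqrt{n\delta}/\beta$ on $W$. Divide $W$ into $J$ stages at the first times at which $\gamma^{[1]}$ reaches the endpoints of the intervals $\Gamma+I_j/\beta$.

During stage $j$, each $\gamma^{[i]}$ crosses in succession all but $O(1+\sqrt\delta/\beta)$ of the intervals $[\Gamma+l,\Gamma+l+1]$ with $\beta l\in I_j$. Summing \eqref{eq:cross}, we find that the stage lasts at least
\[
\frac1\beta\Big(\int_{I_j}G_i(\Theta_i)-\ve|I_j|-O(\sqrt\delta+\sqrt\beta)\Big)
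\]
for every $i$. Maximize over $i$, sum over $j$, and use \eqref{eq:part} to obtain
\[
\beta|W|\ge(m-4\ve)L-O(\sqrt\delta+\sqrt\beta).
\]
Since $m-4\ve=1+2\ve$, this contradicts \eqref{eq:W} for small $\delta$ and $\beta$.

{\bf Upper bounds in items 2 and 3.} Item~2 follows from Theorem~\ref{th:floor}, whose proof uses only Lemmas~\ref{lem:head} and~\ref{lem:roll}.

For item~3, let $\theta_*:=\arctan(a/b)$, so that $G_i(\theta_*)<1$ for all $i$. Choose $\alpha>0$ so small that $1/(1-\alpha)\le N$ and $G_i(\theta)\le1-2\alpha$ whenever $|\theta-\theta_*|\le2\alpha/\nu_i$.

Start each vehicle on its path with heading $h_+$ and phase $\theta_*$. Advance the common parameter by $\alpha/\beta$ at rate $1/(1-\alpha)$. For small $\beta$ this is feasible with $y=0$, and it gains time $\alpha^2/\beta$ over the unit rate. Spend that time on the maneuver of Lemma~\ref{lem:reset}, with a common $\mu$ and with $4D/\mu+3=\alpha^2/\beta$, to return every phase to $\theta_*$. Repeating this cycle gives $\gamma/t\to1$ and $\phi=0$. Since $D$ has order $1/\beta$, we get $y_\infty\le e^{-\delta/\beta}$ for small $\delta$.\hfill$\blacksquare$

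\subsection{Lemmas}
In Lemmas~\ref{lem:head} and~\ref{lem:roll}, the path is \eqref{eq:helix} and $\gamma=t$. The input satisfies $\|u\|\le M$ but need not lie in $\U$. The numbers $\beta,r>0$ are small, and all constants depend only on $\rho$ and $M$.

\begin{lem}\label{lem:head}
The following hold.
\begin{enumerate}
\item If $\|y\|\le r$ for $t\ge0$, then for one choice of sign $\|h-h_\pm\|=O(r)$ for all large $t$. If also $h(0)=h_+(0)$, then $\|h-h_+\|=O(r)$ for all $t\ge0$.
\item If the heading of an exact solution satisfies $\pm\tilde h\cdot X\ge0$ at $\gamma_*$, then $\|\tilde h-h_\pm\|\le2e^{-\nu|\gamma-\gamma_*|/2}$ for $\pm(\gamma-\gamma_*)\ge0$.
\item For each exact solution there are $\gamma_*\in[-\infty,\infty]$ and $\theta_\pm\in\R$ such that, for $\pm(\gamma-\gamma_*)\ge0$,
\[
\tilde u=Q(\theta_\pm)u_\pm+O(e^{-\nu|\gamma-\gamma_*|/2}).
\]
\end{enumerate}
\end{lem}
\begin{IEEEproof}
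Let $g$ be the unit vector along $c_d-p=h-Ry$. Then $g=h+O(r)$, and $\frac d{dt}(c_d-p)=X-vh$ gives
\[
\dot g=X-fg+O(r),\qquad f:=g\cdot X.
\]
Since $\|X\|\ge\rho$ and $\|\dot X\|=\rho$, we have $\dot f\ge\rho^2-\rho-f^2-O(r)$. Thus $f$ changes sign at most once, from negative to positive. Also $\dot h_\pm=X-v_\pm h_\pm$. Wherever $d_\pm:=\|g-h_\pm\|$ is positive, it therefore satisfies
\begin{equation}
\dot d_\pm=-\tfrac12(f+v_\pm)d_\pm+O(r).\label{eq:d}
\end{equation}

Once $f\ge0$, we have $\dot d_+\le-\nu d_+/2+O(r)$. If $h(0)=h_+(0)$, this holds from $t=0$, with $d_+(0)=O(r)$. If instead $f$ stays negative, then $\dot d_-\ge\nu d_-/2-O(r)$, and the bound $d_-\le2$ forces $d_-=O(r)$. This proves item~1. Item~2 follows by integrating \eqref{eq:d} forward or backward with $r=0$.

For item~3, let $\gamma_*$ be the zero of $f$. Away from a bounded neighborhood of $\gamma_*$, item~2 and the kinematic identity \eqref{eq:psi} below show that $S-I$ and $\dot\psi$ are $O(e^{-\nu|\gamma-\gamma_*|/2})$. Hence $\psi$ converges at this rate on each side, and the formula follows from \eqref{eq:fac}. Near $\gamma_*$ the formula is trivial. If $f$ has the constant sign $\pm$, item~2 with $\gamma_*\to\mp\infty$ gives $\tilde h=h_\pm$, and the roll is constant.
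\end{IEEEproof}

\begin{lem}\label{lem:roll}
Suppose that $\|y\|\le r$ and $\|h-h_0\|=O(r)$ on $[t_1,t_2]$, and let $z:=R_0^\top(c-c_d)$. Then
\begin{equation}
u=Q(-\psi)(u_0+\dot z)+O(r),\qquad\dot\psi=O(r),\label{eq:u}
\end{equation}
and
\begin{multline}
v_0\big(\theta(t_2)-\theta(t_1)\big)=\int_{t_1}^{t_2}\big(\beta-\tfrac12\det[u_0,z,\dot z]\big)dt\\
+O\big(r+(r^2+r\beta)(t_2-t_1)\big).\label{eq:area}
\end{multline}
\end{lem}
\begin{IEEEproof}
Write $s=(s_1,\zeta)$ in \eqref{eq:fac}. The body angular velocity of $R_0$ is $\omega_0=(0,\imath w_0)$, whose component along $s$ is $w_0\wedge\zeta$. If $s=(\cos\chi,e^{\imath\varphi}\sin\chi)$, then $S$ is the rotation by $\chi$ about $e_3$ conjugated by $Q(\varphi)$. Its angular velocity along $s$ is $(\cos\chi-1)\dot\varphi=-\zeta\wedge\dot\zeta/(1+s_1)$. The roll rate of $R$ vanishes, so
\begin{equation}
\dot\psi=\zeta\wedge w_0+\frac{\zeta\wedge\dot\zeta}{1+s_1}.\label{eq:psi}
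\end{equation}
This identity is exact whenever $h\ne-h_0$, and $\dot\zeta=O(1)$. Together with $R_0^\top\dot c=u_0+\dot z+\omega_0\times z$ and $S=I+O(r)$, it gives \eqref{eq:u}. In particular, $\dot z=O(1)$ and $v=v_0+\dot z_1+O(r)$.

Let $\xi:=R_0^\top(p-c_d+h_0)=z-s+e_1$. Then $\dot\xi=-\omega_0\times\xi+vs-v_0e_1$, so
\begin{equation}
\dot\xi_\perp=-\xi_1w_0+v\zeta,\qquad\zeta=z_\perp-\xi_\perp.\label{eq:xi}
\end{equation}
Both $\xi_\perp$ and $\dot\xi_\perp$ are $O(r)$, and $\dot w_0=O(\beta)$.

Write $\simeq$ for equality up to $O(r^2+r\beta)$ and the derivative of a function of size $O(r)$. Differentiating $\xi_\perp\wedge w_0$ and using \eqref{eq:xi} gives $(v_0+\dot z_1)\,\zeta\wedge w_0\simeq0$. Integration by parts gives $\dot z_1\,\xi_\perp\wedge w_0\simeq0$ and $\xi_\perp\wedge\dot z_\perp\simeq0$. Consequently,
\[
v_0\,\zeta\wedge w_0\simeq\dot z_1\,w_0\wedge z_\perp,\qquad
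\zeta\wedge\dot\zeta\simeq z_\perp\wedge\dot z_\perp.
\]
On the other hand,
\begin{align*}
\det[u_0,z,\dot z]&=v_0\,z_\perp\wedge\dot z_\perp-z_1\,w_0\wedge\dot z_\perp+\dot z_1\,w_0\wedge z_\perp\\
&\simeq v_0\,z_\perp\wedge\dot z_\perp+2\dot z_1\,w_0\wedge z_\perp.
\end{align*}
As $s_1=1+O(r^2)$, \eqref{eq:psi} yields $v_0\dot\psi\simeq\frac12\det[u_0,z,\dot z]$. Since $v_0\sigma_0=\beta$, integration proves \eqref{eq:area}.
\end{IEEEproof}

\begin{lem}\label{lem:reset}
Fix $0<\mu\le\min\{V,a\}/(\rho+1)$, and let $\beta$ be small and $D$ large. A vehicle on the helix with heading $h_+$ can return to the same point and heading with any prescribed roll, using inputs in $\U$, in time $4D/\mu+3$ and with $\|y\|=O(e^{-\nu D/4})$. The timing satisfies $|\dot\gamma|\le\mu$ and depends only on $D$ and $\mu$.
\end{lem}
\begin{IEEEproof}
By the screw symmetry of the helix, assume that the vehicle starts at $\gamma=D$. Consider attitudes $R$ at $\gamma=0$ whose headings lie in the closed hemisphere $\pm h\cdot X(0)\ge0$. By Lemma~\ref{lem:head}.2, the exact solution through $R$ has a well-defined roll $\psi_\pm(R)\in\R/2\pi\mathbb Z$ relative to $R_\pm$ at $\gamma=\pm D$. These maps are continuous, and $\psi_\pm(RQ(\alpha))=\psi_\pm(R)+\alpha$. On the equator, $\chi:=\psi_+-\psi_-$ therefore depends only on the heading.

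The map $\chi$ is onto. Otherwise it would lift to a continuous real function and extend to the upper hemisphere. The conditions $\psi_+=\chi$ on the upper hemisphere and $\psi_-=0$ on the lower one would then select an attitude continuously for every heading. Its second column would be a unit tangent field on the sphere, contradicting the hairy ball theorem.

Hence there are two exact solutions with $\psi_-=0$ whose values of $\psi_+$ are the initial and the prescribed roll. The vehicle switches to the first solution and follows it backward to $\gamma=-D$. It then switches to the second, follows it forward to $\gamma=D$, and switches to the target attitude. Both traversals are feasible at $|\dot\gamma|=\mu$, since $\|\tilde u\|=\|X\|\le\rho+1$.

Each switch joins two configurations with the same $c$ at distance $O(e^{-\nu D/2})$. The three input vector fields and their first brackets span $se(3)$: pitch and yaw generate roll, and each generates a lateral translation with the forward field. The system is thus controllable. By the ball--box theorem \cite{jean} and left invariance, configurations at small distance $d$ can be joined in time $O(\sqrt d)$ with inputs in $\U$. Each switch can therefore be completed while $\gamma$ is held fixed for one time unit, with $\|y\|=O(e^{-\nu D/4})$.
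\end{IEEEproof}

\section{Proof of Theorem \ref{th:floor}}
The vehicles can be treated separately, so we omit the index $i$ and write $A_*$ for $A_i$.

{\bf Bounds on the constant.} By Assumption~\ref{as:1}, the circle $\{(\nu,e^{\imath\theta})\}$ meets $\U$ in arcs of positive length, in which the points of $\interior\U$ are dense. For such a point $q$, traverse the unit circle orthogonal to $q$ at speed $\operatorname{dist}(q,\partial\U)$. As $\|q\|=\rho$, this gives $A(q)\ge\frac12\rho\operatorname{dist}(q,\partial\U)>0$. If $b>1$, the choice $\theta=0$ gives the stated lower bound, which is trivial otherwise.

For the upper bound, let $n_2:=(0,\imath e^{\imath\theta})$, and let $(q/\rho,n_1,n_2)$ be a positive orthonormal basis. After integration by parts, the mean in \eqref{eq:A} is the mean of $\rho(n_1\cdot Y)(n_2\cdot\dot Y)$. Moreover,
\[
|n_2\cdot\dot Y|=|n_2\cdot(q+\dot Y)|\le b|\sin\theta|+a\le a(1+b).
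\]

{\bf Lower bound on the error.} Fix $\lambda>0$ and suppose that $E(\beta)<r:=\lambda\beta$ along a sequence $\beta\downarrow0$. We show that $\lambda A_*\ge1$.

For each $\beta$, take a motion with $y_\infty<r$, discard an initial time interval, and use $\gamma$ as time. Since $\dot\gamma\to1$, we may assume that the new input lies in $(1+\beta)\U$. Lemmas~\ref{lem:head} and~\ref{lem:roll} apply for all large times. For a large integer $j$, define $q_j:=(\pm\nu,e^{\imath\theta(j)})$ and
\[
Y_j(x):=r^{-1}Q(-\psi(j))\,z(j+rx),\qquad0\le x\le1/r.
\]
Then $\|Y_j\|\le1$. On $[j,j+1]$, \eqref{eq:u} gives
\begin{align*}
u&=q_j+\dot Y_j+O(\beta),\\
\det[u_0,z,\dot z]&=r\det[q_j,Y_j,\dot Y_j]+O(\beta^2).
\end{align*}

Averaging the first identity shows that $\operatorname{dist}(q_j,\U)=O(\beta)$. Since $a<1$ and $\dot\theta=O(\beta)$, the phase cannot cross $\pi/2+\pi\mathbb Z$ at large times. It is therefore bounded. Applying \eqref{eq:area} over a long interval, we find $j$ for which the mean of $\frac12\det[q_j,Y_j,\dot Y_j]$ is at least $1/\lambda-O(\beta)$.

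Choose such a $j$ for each $\beta$, and pass to a subsequence with $q_j\to q\in\U$. The half-turn about $e_3$ preserves $\U$ and determinants, so we may assume that the first component of $q$ is $+\nu$.

Fix $\mu\in(0,1)$, and take $\hat q\in\interior\U$ on the circle and close to $q$. Because $\U$ is a box, $\bar q:=q+(\hat q-q)/\mu$ then lies in $\interior\U$ as well. Hence, for small $\beta$,
\[
\hat q+(1-\mu)\dot Y_j=(1-\mu)(q+\dot Y_j)+\mu\bar q\in\U.
\]
Slow $Y_j$ by the factor $1-\mu$, and close it with a segment traversed at speed $\operatorname{dist}(\hat q,\partial\U)$. The result is admissible in \eqref{eq:A} for $\hat q$. The segment takes bounded time, while $1/r\to\infty$. Therefore
\[
A_*\ge(1-\mu)/\lambda-O(\|\hat q-q\|).
\]
Letting $\hat q\to q$ and then $\mu\to0$ gives $\lambda A_*\ge1$.

{\bf Construction.} Let $\lambda A_*>1$ and $r:=\lambda\beta$. Choose $q=(\nu,e^{\imath\theta_*})\in\interior\U$ and a curve $Y$ in \eqref{eq:A} whose mean $\bar A$ exceeds $1/\lambda$. After slowing $Y$ slightly, we may assume that $q+\dot Y$ stays in a compact subset of $\interior\U$. Take $\gamma=t$ and $R(0)=R_+(0)Q(-\theta_*)$, and prescribe $c=c_d+R_+z$ with
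\[
z(t):=r\,Q(\sigma_+t-\theta_*)\,Y(\tau(t)/r).
\]
Here $\tau(0)=0$, and $\dot\tau$ is constant on successive blocks of length $\beta^{-1/2}$. It equals $1$ if $\theta>\theta_*$ at the start of the block, and $0$ otherwise.

We have $\|y\|\le r$, and $\dot c$ is bounded uniformly in $\beta$. Thus Lemmas~\ref{lem:head} and~\ref{lem:roll} apply for all $t\ge0$. Since
\[
\det[u_+,z,\dot z]=r\dot\tau\det[q,Y,\dot Y]+O(\beta^2),
\]
\eqref{eq:area} shows that the phase changes over a block by
\[
v_+^{-1}\sqrt\beta\,(1-\dot\tau\lambda\bar A)+O(\beta).
\]
For small $\beta$, this is negative when $\dot\tau=1$ and positive when $\dot\tau=0$. As $\theta(0)=\theta_*$ and $\dot\theta=O(\beta)$, we conclude that $\theta-\theta_*=O(\sqrt\beta)$ at all times. By \eqref{eq:u},
\[
u=Q(\theta-\theta_*)(q+\dot\tau\dot Y)+O(\beta),
\]
which lies in $\U$ for small $\beta$. Hence $E(\beta)\le\lambda\beta$.\hfill$\blacksquare$

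\section{Proof of Theorem \ref{th:thr}}
{\bf Sufficiency.} Take an exact solution with $\tilde h(0)=X(0)$, and let $f:=\tilde h\cdot X$. Its input has norm $1$, with $|\tilde u_\perp|=\sqrt{1-f^2}$. Since $\dot X\perp X$ and $\|\dot X\|\le\kappa$,
\[
\dot f=1-f^2+\tilde h\cdot\dot X\ge|\tilde u_\perp|\,(|\tilde u_\perp|-\kappa).
\]
If $\kappa<1$, then $f$ cannot fall below $\sqrt{1-\kappa^2}$. In all cases $|\tilde u_\perp|\le\min\{\kappa,1\}$ for $\gamma\ge0$, so \eqref{eq:thr} gives $\tilde u\in\U$.

During each sampling interval, let vehicle $i$ move $\gamma^{[i]}-t$ linearly to the largest value of this quantity sampled by itself and its neighbors. After $n-1$ intervals these values are equal and constant. Initially, and after each change of its own value, the vehicle drives to $c_d(0)$ with heading $X(0)$. It waits there until $\gamma^{[i]}$ is a multiple of the length of its path, and then follows the exact solution above. All three objectives hold after a finite time.

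{\bf Necessity.} Suppose that Problem~\ref{pr} is solved on a closed path. Shift the motion by times $t_j\to\infty$ at which $\gamma$ is a multiple of the length. Along a subsequence, the states converge locally uniformly and the inputs converge weakly-$*$. The dynamics are linear in $u$, and $\U$ is compact and convex. The limit is therefore an exact solution with $\tilde u(\gamma)\in\U$ for all $\gamma\ge0$.

If $V<1$, this is impossible on a sufficiently long straight segment. There the forward input $f$ satisfies $\dot f=1-f^2$, so it leaves $[-V,V]$ within a bounded distance.

If $a<\min\{\kappa,1\}$, choose $\rho$ with $a<1/\rho<\min\{\kappa,1\}$. Fix a small $\beta>0$ with $k/\sqrt{\rho^2+\beta^2}>a$. The helix \eqref{eq:helix} has curvature less than $\kappa$. Any sufficiently long arc of it contains a parameter interval of length $2\pi/|\sigma_\pm|$ far from $\gamma_*$, wherever $\gamma_*$ lies. By Lemma~\ref{lem:head}.3, every exact solution traversed at unit speed then has $|u_3|>a$ somewhere on the arc.

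In either case, the finite arc can be completed to a closed $C^2$ path of curvature at most $\kappa$ by adding sufficiently wide turns. Problem~\ref{pr} has no solution on that path.\hfill$\blacksquare$

\end{document}
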